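# Which Barzilai-Borwein Quotients Suffice for Adaptive Convex Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which secant quotients can drive a line-search-free gradient method on their own. A Barzilai-Borwein (BB) type quotient has the form $\frac{\|s\|}{\|y\|}\psi(t)$, where $s$ is the last step, $y$ is the change of the gradient, and $t$ is the cosine of their angle. We allow the stepsize to be an arbitrary function of all past quotients. For $\nu\in[0,1]$ and dimension at least two, we prove that some such method solves every convex problem with locally $\nu$-Hölder gradient if and only if $ct^\nu\le\psi(t)\le C$ for some constants $c,C>0$. In particular, every method based only on the long BB quotient diverges on a $C^\infty$ convex function. The short BB quotient, used by AdaBB, suffices for locally Lipschitz gradients but for no smaller Hölder exponent. Up to bounded factors, the geometric mean of the two is the only quotient that suffices for all differentiable convex functions.

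**Keywords:** Barzilai-Borwein Stepsize; Adaptive Gradient Descent; Line-Search-Free; Hölder Gradient; Resisting Oracle.

**Mathematical Subject Classifications:** 90C25, 90C60

## 1 Introduction

In this paper, we study what a gradient method has to measure in order to solve

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

without line search and without knowledge of problem constants. Here $f$ is convex and differentiable and has a minimizer. The method is

$$x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=\nabla f(x^k).\tag{2}$$

Let $s^k=x^k-x^{k-1}$ and $y^k=g^k-g^{k-1}$. The standard estimates of inverse curvature are the long and short quotients of Barzilai and Borwein [BB88] and their geometric mean:

$$\beta_k=\frac{\|s^k\|^2}{\langle s^k,y^k\rangle},\qquad \lambda_k=\frac{\langle s^k,y^k\rangle}{\|y^k\|^2},\qquad \frac1{L_k}=\frac{\|s^k\|}{\|y^k\|}.$$

When $\nabla f$ is locally Lipschitz, Malitsky and Mishchenko [MM20, MM23] showed that $L_k$ alone is enough. Their method AdGD takes

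$$\alpha_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,\alpha_{k-1},\ \frac1{\sqrt2L_k}\Big\},\qquad\theta_k=\frac{\alpha_k}{\alpha_{k-1}}.$$

The method of Latafat et al. [LTSP23] uses both $\beta_k$ and $\lambda_k$. Zhou, Ma and Yang [ZMY24] then showed that $\lambda_k$ alone is also enough. Their method AdaBB takes

$$(\alpha_k,\theta_k)=\begin{cases}\big(\sqrt{1+\theta_{k-1}}\,\alpha_{k-1},\ \alpha_k/\alpha_{k-1}\big),&\lambda_k\ge\alpha_{k-1},\\ \big(\lambda_k,\ 2\alpha_k/\alpha_{k-1}-1\big),&\alpha_{k-1}/2<\lambda_k<\alpha_{k-1},\\ \big(\lambda_k/\sqrt2,\ \alpha_k/\alpha_{k-1}\big),&\lambda_k\le\alpha_{k-1}/2.\end{cases}\tag{3}$$

The exclusive use of the short quotient is a distinguishing feature of AdaBB. It raises the following question. *Could a different algorithm do the same with the long quotient, and which quotients are enough in general?*

The closest results we know are sufficient conditions. Oikonomidis et al. [OLLTP24] proved convergence, at the rate $O(k^{-\nu})$, of a family of adaptive methods when $\nabla f$ is locally $\nu$-Hölder with $\nu>0$. Ou and Themelis [OT24] used this family to safeguard BB stepsizes. They noted that, for $\nu<1$, their analysis requires replacing $\lambda_k$ by $\lambda_k^\nu L_k^{\nu-1}$. Kagawa and Yamashita [KY26] project a BB stepsize onto an enlarged safe interval. These safeguards all measure $L_k$ in addition to the BB quotient.

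On the negative side, the plain BB method can fail to converge [BDH19], and so can AdGD without its growth restriction [MM23, Theorem 1]. Those counterexamples concern particular formulas. They do not show that a quotient carries too little information for every algorithm.

**Our contributions.**

1. We give a necessary and sufficient condition for a secant quotient to support a convergent method, for every Hölder exponent $\nu\in[0,1]$ (Theorem 2.1 and Table 1). For $\nu=1$, the quotients of AdaBB and AdGD are the two ends of the admissible range.
2. The main work is the necessity (Theorem 4.1). It holds already in the plane and covers all deterministic rules, with unlimited memory and no continuity or growth assumption. Hence AdaBB has no long-quotient counterpart, and the exponent in $\lambda_k^\nu L_k^{\nu-1}$ is the largest one that a single-quotient method can use.
3. We show that a simple rule based on $L_k$ converges for every differentiable convex function with a minimizer (Theorem 3.1). This removes the Hölder assumption of [OLLTP24, OT24] for problem (1). For $\nu>0$, the sufficiency is essentially contained in those papers.

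**Notation.** We write $x^*$ for a minimizer, $f_*=f(x^*)$ and $e_k=f(x^k)-f_*$. Balls $B(x,r)$ are closed. "Near a set" means on a neighborhood of it, and "smooth" means $C^\infty$. For $\nu\in(0,1]$, $\mathcal F_\nu$ is the class of objectives in (1) whose gradient is $\nu$-Hölder on bounded sets. The class $\mathcal F_0$ consists of all objectives in (1). Their gradients are automatically continuous. If $g^k=0$, the iterates stay at $x^k$.

**Organization.** Section 2 states the main result and gives a simple example. Sections 3 and 4 prove sufficiency and necessity, respectively. Section 5 treats two further function classes, and Section 6 concludes.

## 2 Single-Quotient Rules

Consider a stepsize formula $q(s,y)$, defined for $\langle s,y\rangle>0$. Suppose that it is invariant under orthogonal maps and has the units of a stepsize, that is, $q(as,by)=(a/b)\,q(s,y)$ for $a,b>0$. Then it has the form

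$$q_\psi(s,y)=\frac{\|s\|}{\|y\|}\,\psi\Big(\frac{\langle s,y\rangle}{\|s\|\|y\|}\Big)$$

for some $\psi:(0,1]\to(0,\infty)$. We assume only that $\psi$ and $1/\psi$ are bounded on $[t,1]$ for each $t>0$. The choices $\psi(t)=1/t$, $t$ and $1$ give $\beta_k$, $\lambda_k$ and $1/L_k$.

We set $q_\psi(s,0)=\infty$ and $\tau_k=q_\psi(s^k,y^k)$. This covers all cases. Indeed, if $\langle s^k,y^k\rangle=0$, then $f$ is affine on $[x^{k-1},x^k]$, so $g^{k-1}$ is a subgradient at $x^k$ and $y^k=0$.

**Definition 2.1.** A *$\psi$-rule* consists of a number $\alpha_0>0$ and arbitrary maps $\mathcal A_k:(0,\infty]^k\to(0,\infty)$. It runs (2) with $\alpha_k=\mathcal A_k(\tau_1,\dots,\tau_k)$.

A $\psi$-rule can use all earlier stepsizes, since they are functions of earlier quotients. Thus AdGD and AdaBB are $\psi$-rules. A $\psi$-rule does not see gradient norms. This restriction is what makes the question meaningful, because $\beta_k$, $\alpha_{k-1}$, $\|g^{k-1}\|$ and $\|g^k\|$ together determine every other quotient.

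**Theorem 2.1 (Main result).** *Let $n\ge2$ and $\nu\in[0,1]$. The following are equivalent.*

*(a) Some $\psi$-rule achieves $\inf_kf(x^k)=f_*$ for all $f\in\mathcal F_\nu$ and all $x^0$.*

*(b) For some $\psi$-rule, $\{x^k\}$ converges to a minimizer for all $f\in\mathcal F_\nu$ and all $x^0$.*

*(c) There are $c,C>0$ such that*

$$c\,t^\nu\le\psi(t)\le C\qquad\text{for all }t\in(0,1].\tag{4}$$

Both inequalities concern gradient changes that are almost orthogonal to the step. If $\psi$ is unbounded, a huge change of this kind can look harmless. If $\psi$ is too small, a negligible change can look dangerous. The next example shows the second effect for AdaBB.

**Example 2.1 (AdaBB stalls).** Let $0<\nu<1$, and let $\rho\in(0,1)$ solve $\rho+\rho^{1-\nu}=1$. Consider

$$f(u,v)=\operatorname{hub}(u)+\frac{|v|^{1+\nu}}{1+\nu},$$

where $\operatorname{hub}(u)=u^2/2$ for $|u|\le1$ and $\operatorname{hub}(u)=|u|-1/2$ otherwise. Start (3) at $x^0=(2+1/\rho,\,1)$ with $\alpha_0=1+\rho$. We claim that

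$$v_k=(-\rho)^k,\qquad\alpha_k=(1+\rho)\rho^{(1-\nu)k}.$$

These stepsizes sum to $1+1/\rho$. Hence, if the claim holds up to $k$, then $u_k,u_{k+1}>1$ and the first component of $y^{k+1}$ vanishes. Moreover, $v_{k+1}=-\rho v_k$. Therefore

$$\lambda_{k+1}=\frac{\alpha_k}{1+\rho^\nu}=\rho^{1-\nu}\alpha_k\in(\alpha_k/2,\alpha_k),$$

and the middle case of (3) gives the claim for $k+1$. Thus $x^k\to(1,0)$, whereas the minimizer is $(0,0)$.

Theorem 2.1 shows that no redesign of (3) based on $\lambda_k$ alone converges on all of $\mathcal F_\nu$.

## 3 Sufficiency and Convergence Analysis

In this section, we assume (4) and analyze the $\psi$-rule

$$\alpha_k=\min\Big\{\frac98\alpha_{k-1},\ \frac{\tau_k}{2C}\Big\},\qquad\alpha_0>0\text{ arbitrary}.\tag{5}$$

We may assume that no iterate is optimal. The first lemma is a version of the Lyapunov argument of [MM20, MM23].

**Lemma 3.1.** *Let $\Upsilon_k=\|x^k-x^*\|^2+\frac12\|s^k\|^2+2\alpha_{k-1}e_{k-1}$ and $R^2=\|x^0-x^*\|^2+\frac32\alpha_0^2\|g^0\|^2$. Then $\Upsilon_1\le R^2$ and*

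$$\Upsilon_{k+1}\le\Upsilon_k-\tfrac18\|s^k\|^2-\tfrac1{10}\alpha_{k-1}e_{k-1},\qquad k\ge1.$$

*Consequently,*

$$x^k\in B(x^*,R),\qquad\|g^k\|\ge e_k/R,\qquad s^k\to0,\qquad\sum_{k\ge0}\alpha_ke_k\le10R^2.\tag{6}$$

*Proof.* We have $\|g^k\|^2=\|y^k\|^2+\langle y^k,g^{k-1}\rangle+\langle g^k,g^{k-1}\rangle$. By convexity, the second term is nonpositive and the third is at most $e_{k-1}/\alpha_{k-1}$. Since $\psi\le C$, rule (5) gives $\alpha_k\|y^k\|\le\|s^k\|/2$. Multiplying the identity by $\alpha_k^2$ yields

$$\|s^{k+1}\|^2\le\tfrac14\|s^k\|^2+\tfrac{81}{64}\alpha_{k-1}e_{k-1}.$$

Add $3/2$ times this inequality to the standard estimate

$$\|x^{k+1}-x^*\|^2+2\alpha_ke_k\le\|x^k-x^*\|^2+\|s^{k+1}\|^2.$$

This proves the recursion, because $2-\frac{243}{128}>\frac1{10}$. The standard estimate with $k=0$ gives $\Upsilon_1\le R^2$. Finally, (6) follows by summation and from $e_k\le\langle g^k,x^k-x^*\rangle$. ∎

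The second lemma uses the Hölder form of cocoercivity; compare [OLLTP24, Fact 2.2].

**Lemma 3.2.** *Let $\nu>0$, let $L$ be a $\nu$-Hölder constant of $\nabla f$ on $B(x^*,5R)$, and put $M=8CL/c$. Then $\alpha_k\ge\min\{\alpha_{k-1},\|s^k\|^{1-\nu}/M\}$.*

*Proof.* We may assume $y^k\ne0$. Let $t$ be the cosine of the angle between $s^k$ and $y^k$. Put $r=2t\|s^k\|\le4R$ and $z=x^{k-1}+ry^k/\|y^k\|$. Then

$$f(x^k)+\langle g^k,z-x^k\rangle\le f(z)\le f(x^{k-1})+\langle g^{k-1},z-x^{k-1}\rangle+Lr^{1+\nu}.$$

Together with $f(x^{k-1})-f(x^k)\le-\langle g^{k-1},s^k\rangle$, this gives

$$r\|y^k\|\le\langle s^k,y^k\rangle+Lr^{1+\nu}=\tfrac r2\|y^k\|+Lr^{1+\nu}.$$

Hence $\|y^k\|\le4Lt^\nu\|s^k\|^\nu$. By (4), $\tau_k\ge c\|s^k\|^{1-\nu}/(4L)$. ∎

**Theorem 3.1 (Pointwise convergence).** *Let $\nu\in[0,1]$ and $f\in\mathcal F_\nu$, and assume (4). Then the iterates of (5) converge to a minimizer. If $\nu>0$, then*

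$$\min_{i\le k}e_i\le\max\Big\{\frac{10R^2}{\alpha_0(k+1)},\ MR^{1+\nu}\Big(\frac{10}{k+1}\Big)^\nu\Big\}.$$

*Proof.* First let $\nu>0$ and $\varepsilon=\min_{i\le k}e_i$. By (6), $\|s^i\|\ge\alpha_{i-1}\varepsilon/R$ for $1\le i\le k$. Lemma 3.2 and induction give

$$\alpha_i\ge a:=\min\{\alpha_0,\ M^{-1/\nu}(\varepsilon/R)^{(1-\nu)/\nu}\},\qquad i\le k.$$

Thus $(k+1)a\varepsilon\le10R^2$, which is the stated bound.

Next let $\nu=0$, and suppose that $\varepsilon=\inf_ke_k>0$. By (6), $\sum_k\alpha_k<\infty$. Uniform continuity of $\nabla f$ on $B(x^*,R)$ gives $y^k\to0$, so

$$\tau_k/\alpha_{k-1}\ge c\varepsilon/(R\|y^k\|)\to\infty.$$

Then $\alpha_k=\frac98\alpha_{k-1}$ for all large $k$, a contradiction.

In both cases a subsequence converges to a minimizer. Take this minimizer as $x^*$ in Lemma 3.1. By (6), $\Upsilon_k\to0$ along the subsequence. Since $\Upsilon_k$ is nonincreasing, $x^k\to x^*$. ∎

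## 4 Necessity of the Two Bounds

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t$ nonincreasing. The main example is $\omega(t)=t^\nu$ with $\nu\in[0,1]$. For a map $G$, write

$$[G]_\omega=\sup_{x\ne x'}\frac{\|G(x)-G(x')\|}{\omega(\|x-x'\|)}.$$

Throughout this section we assume one of the conditions

$$\text{(U)}\quad\limsup_{t\downarrow0}\psi(t)=\infty,\qquad\qquad\text{(V)}\quad\liminf_{t\downarrow0}\frac{\psi(t)}{\omega(t)}=0.$$

**Theorem 4.1.** *For every $\psi$-rule there are $\mu>0$ and a convex $C^1$ function $f:\mathbb R^2\to\mathbb R$ such that $f(x)\ge\frac\mu2\|x\|^2$, with equality on $B(0,1)$. The iterates from $x^0=(1,0)$ satisfy $\|x^k\|\ge1$ for all $k$, and one of the following holds.*

*(i) $f$ is smooth and $\|x^k\|\to\infty$.*

*(ii) $[\nabla f]_\omega$ is finite on every bounded set, and $\{x^k\}$ converges to a nonoptimal point.*

*Under (U), alternative (i) can always be achieved.*

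We fix the rule and build $f$ while it runs, in the manner of the resisting oracles of Nemirovski and Yudin [NY83]. The idea is to report quotients that are consistent with gradients of very different sizes. We choose the size only after seeing the resulting stepsizes. The geometric part of the proof ensures that this can be repeated forever with one convex function in the plane.

### 4.1 Tools and states

Let $\chi$ be the convolution of $\max\{t,0\}$ with an even smooth probability density that is supported in $[-1,1]$ and bounded by $1$. Then $0\le\chi',\chi''\le1$ and $0\le\chi(t)-\max\{t,0\}\le1$. The last difference vanishes for $|t|\ge1$. For $F$ smooth and convex, $A$ affine and $\epsilon>0$, we use the standard smoothed maximum

$$F\vee_\epsilon A=F+\epsilon\,\chi\big((A-F)/\epsilon\big).$$

It is smooth. It is convex, because $(a,b)\mapsto a+\epsilon\chi((b-a)/\epsilon)$ is convex and nondecreasing in each variable. It lies between $\max\{F,A\}$ and $\max\{F,A\}+\epsilon$, and equals $\max\{F,A\}$ where $|F-A|\ge\epsilon$. Its gradient is a convex combination of $\nabla F$ and $\nabla A$.

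Suppose that compact sets $S_0,S_1$ satisfy $\max_{S_0}\langle w,\cdot\rangle<\min_{S_1}\langle w,\cdot\rangle$. Then a suitable function $0\vee_\epsilon A$ vanishes near $S_0$ and has gradient $w$ near $S_1$. We call it a *wall with gradient $w$, off on $S_0$ and on at $S_1$*.

For $v\ne0$, let $u_v(\xi)$ be the counterclockwise rotation of $v/\|v\|$ through the angle $\pi/2+\xi$. Put $\Psi(\xi)=\psi(\sin\xi)$. For $a,Y>0$ and $0<\xi\le\pi/2$, we have

$$q_\psi\big(-av,\ Yu_v(\xi)\big)=a\|v\|\Psi(\xi)/Y.\tag{7}$$

A *state* is a triple $(F,k,r)$, where $F$ is smooth and convex, $r\ge1$, and the rule applied to $F$ from $x^0=(1,0)$ has $g^k\neq0$. For a given state we write

$$z_0=x^k,\quad z_1=x^{k+1},\quad g=g^k,\quad a_0=\alpha_k,\quad\ell=a_0\|g\|,\quad u=u_g,$$

$$Q=B(0,r)\cup\{x^0,\dots,x^{k-1}\},\qquad P=Q\cup\{z_0\}.$$

Thus $z_1=z_0+\ell u(\pi/2)$, and $u(0)$ is normal to this step. A positive multiple of $u(\xi)$ is said to have *angle* $\xi$.

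A *modification* is a smooth convex function $F'\ge F$ that equals $F$ near $P$. It leaves $x^0,\dots,x^{k+1}$ unchanged, but it may change the gradient at $z_1$. A *successor* is a state $(F',k',r')$ such that $F'$ is a modification, $k'>k$, $r'\ge r$, and $\|x^j\|>r$ for $k<j\le k'$.

If $T_1,T_2,\dots$ are proposed as the next quotients, we call them *reports*. We call $a_i=\mathcal A_{k+i}(\tau_1,\dots,\tau_k,T_1,\dots,T_i)$ the *answers*.

A triple $(\phi_1,\phi_2,\phi_3)$ is *$K$-separated* if $\Psi(\phi_1)\ge K\Psi(\phi_2)$ and $\Psi(\phi_2)\ge K\Psi(\phi_3)$. Under (U), $\Psi$ is unbounded near $0$. Under (V), it takes arbitrarily small values near $0$. In either case, every interval $(0,\phi]$ contains $K$-separated triples for every $K$.

We fix a $40000$-separated triple in $(0,1/8]$ and let $\delta$ be one eighth of its smallest entry. Then $\delta\le1/64$.

**Definition 4.1.** A state is

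- *long* if $P\subset B(0,\ell/100)$ and $\langle u(0),p-z_0\rangle\le\delta\ell$ for all $p\in P$;
- *flat* if $\nabla F=g$ near $z_1$ and $\langle u(0),p-z_0\rangle<0$ for all $p\in Q$.

The definition immediately gives

$$P\subset B(0,D)\ \text{ and }\ \ell\ge2D/\delta\quad\Longrightarrow\quad\text{the state is long}.\tag{8}$$

### 4.2 Hiding the size of the gradient

The following lemma makes the next steps either very long or very short, whatever the rule does.

**Lemma 4.1.** *Consider a state and numbers $0<\phi\le1/4$, $0<h<H$ and $\Gamma>0$. Let $(\phi_1,\phi_2,\phi_3)$ be a $(2H/h)$-separated triple in $(0,\phi/2]$ with smallest entry $m$. Suppose that, for all $p\in P$,*

$$\langle u(\xi),z_1-p\rangle>0\ \text{ for }\xi\in[m/2,\phi],\qquad\langle u(\xi),z_1-p\rangle\ge4h\ \text{ for }\xi\in[\phi,2\phi].\tag{9}$$

*Then there are finite reports $T_1,T_2$, with answers $a_1,a_2$, and vectors $v_1,v_2$ with the following properties. The angles of $v_1,v_2$ are $\zeta,\zeta+\phi$ for some $\zeta\in(0,\phi)$, and $\|v_1\|\ge\|v_2\|\ge\Gamma$. The points $z_2=z_1-a_1v_1$ and $z_3=z_2-a_2v_2$ satisfy*

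$$q_\psi(z_1-z_0,v_1-g)=T_1,\qquad q_\psi(z_2-z_1,v_2-v_1)=T_2.\tag{10}$$

*Moreover, one of the following cases occurs.*

- *Case (i): $\|z_2-z_1\|\ge H$, and some modification has gradient $v_1$ near $z_1$.*
- *Case (ii): $\|z_2-z_1\|\le h$ and $\|z_3-z_2\|\ge H$, and some modification has gradients $v_1,v_2$ near $z_1,z_2$.*
- *Case (iii): both steps have length at most $h$. For every $\eta\in[0,1/2]$, some modification has gradients $v_1,v_2,(1-\eta)v_2$ near $z_1,z_2,z_3$.*

*Proof.* Let $\sigma=m/8$, and let $O$ be the counterclockwise rotation through $\phi$. For $i=1,2,3$, define

$$v_1^{(i)}=g+\frac{\ell\,\Psi(\phi_i)}{T_1}u(\phi_i),\qquad v_2^{(i)}=\sigma Ov_1^{(i)}.$$

Choose $T_1>0$ so small that:

- the angle of $v_1^{(i)}$ is within $m/4$ of $\phi_i$ for each $i$;
- $\|v_1^{(i)}\|\ge(H/h)\|v_1^{(i+1)}\|$ for $i=1,2$;
- $\|v_2^{(i)}\|\ge\Gamma$ and $\frac h2\|v_2^{(i)}\|>1+\max_{P\cup B(z_1,2h)}|F|$ for each $i$.

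Let $a_1$ be the answer to $T_1$. The number $\kappa=q_\psi(-v,\sigma Ov-v)$ is finite, positive and independent of $v\ne0$. Put $T_2=\kappa a_1$, and let $a_2$ be the next answer. By (7), all three pairs $(v_1^{(i)},v_2^{(i)})$ satisfy (10).

We now select one pair. If $a_1\|v_1^{(1)}\|\ge H$, take $i=1$. Otherwise $a_1\|v_1^{(i)}\|\le h$ for both $i=2$ and $i=3$. In that event, take $i=2$ if $a_2\|v_2^{(2)}\|\ge H$, and take $i=3$ if not. These choices give the step lengths in Cases (i), (ii) and (iii), respectively.

It remains to construct the modification. Set $\eta=0$ in the first two cases, and let

$$w=(1-\eta)v_2,\qquad A(x)=\langle w,x-z_1\rangle+3h\|w\|.$$

By (9), $A\le-h\|w\|$ on $P$. Also $A\ge h\|w\|$ on $B(z_1,2h)$. Hence $F\vee_1A$ equals $F$ near $P$ and has gradient $w$ near $B(z_1,2h)$.

The angle of $v_1-v_2$ differs from that of $v_1$ by at most $\arcsin\sigma\le m/4$, so it lies in $[m/2,\phi]$. Furthermore, $v_1-v_2$ has positive inner product with both $v_1$ and $v_2$, because $\sigma<\cos\phi$. By (9), we can therefore add a wall with gradient $v_1-v_2$, off on $P\cup\{z_2,z_3\}$ and on at $\{z_1\}$.

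If $\eta>0$, we also add a wall with gradient $\eta v_2$, off on $P\cup\{z_3\}$ and on at $\{z_1,z_2\}$. It exists because $\langle v_2,z_1\rangle>\langle v_2,z_2\rangle>\langle v_2,z_3\rangle$ and $\langle v_2,z_2-p\rangle\ge3h\|v_2\|$ for $p\in P$. The resulting function has the stated gradients. ∎

By (9), the disk $B(z_1,2h)$ is disjoint from $B(0,r)$. By (10), the rule applied to the modification follows the points $z_i$. Thus Case (i) yields a successor with index $k+1$, and Case (ii) yields one with index $k+2$. Case (iii) yields successors with indices $k+2$ and $k+3$.

### 4.3 Passing from one state to the next

**Lemma 4.2.** *Every long state $(F,k,r)$ has a successor with radius $2r$ that is long or flat.*

*Proof.* We apply Lemma 4.1 with $\phi=1/4$, $h=\ell/100$, $H=200\ell$, $\Gamma=1$, and the triple that defines $\delta=m/8$. For $p\in P$, we have $\langle u(\pi/2),z_1-p\rangle\ge0.98\ell$ and $\langle u(0),z_1-p\rangle\ge-\delta\ell$. For $\xi\in[m/2,1/2]$, it follows that

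$$\langle u(\xi),z_1-p\rangle\ge(0.98\sin\xi-\delta)\ell\ge\xi\ell/4.$$

This proves (9).

Take the successor with radius $2r$ and index $k+1$ in Case (i). In the other cases, take radius $2r$, index $k+2$ and $\eta=0$. Its current point $z\in\{z_1,z_2\}$ satisfies $\|z-\ell u(\pi/2)\|\le\ell/50$. Its gradient has an angle $\xi\in(0,1/2)$, so its normal is $u(\xi+\pi/2)$.

The disk $B(0,\ell/50)$ contains $P$ and $B(0,2r)$. For $p$ in this disk,

$$\langle u(\xi+\pi/2),p-z\rangle\le\ell/25-\ell\cos\xi<0.$$

If $z=z_2$, then $z_1-z$ has angle $\xi-\phi$, and so $\langle u(\xi+\pi/2),z_1-z\rangle<0$ as well. Thus the new state satisfies the strict inequality in Definition 4.1.

In Case (iii), the new state is therefore flat. In Cases (i) and (ii), its set $P$ lies in $B(0,2\ell)$ and its step has length at least $200\ell$, so it is long. ∎

For a flat state, compactness of $Q$ gives a number $\phi\in(0,1/4]$ such that

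$$\langle u(\xi),p-z_0\rangle\le0,\quad\text{and hence}\quad\langle u(\xi),z_1-p\rangle\ge\ell\sin\xi,\qquad p\in P,\ \xi\in[0,2\phi].\tag{11}$$

We use this $\phi$ in the next two proofs.

**Lemma 4.3.** *Under (U), every flat state has a long successor.*

*Proof.* Let $a_1$ be the answer to the report $T_1=1$. For $\xi\in(0,\phi]$, (11) allows us to add a wall with gradient $\ell\Psi(\xi)u(\xi)$, off on $P$ and on at $\{z_1\}$. It also shows that $\|z_1\|>r$. By (7), the resulting quotient is $1$ for every $\xi$.

The next step has length $a_1\|g+\ell\Psi(\xi)u(\xi)\|$, which can be made arbitrarily large by (U). The set $P\cup\{z_1\}$ does not depend on $\xi$. Now apply (8). ∎

Under (V), a rule may avoid long successors by answering with very small stepsizes. The next lemma shows that an arbitrarily small perturbation then provokes the same answers.

**Lemma 4.4.** *Assume (V), and let $(F,k,r)$ be a flat state with no long successor. For every $\varepsilon>0$, it has a flat successor $(F+E,k+3,r)$ such that*

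$$\sup\|\nabla E\|\le\varepsilon,\qquad[\nabla E]_\omega\le\varepsilon,\qquad\|x^{k+j}-x^{k+1}\|\le\varepsilon\quad(j=2,3,4).$$

*Proof.* **Step 1: reports that force small answers.** Choose $0<h\le\min\{\varepsilon/2,\ \ell\sin\phi/4\}$ such that $\nabla F=g$ near $B(z_1,2h)$. Choose $D$ with $P\cup B(z_1,2h)\subset B(0,D)$. Put $H=2D/\delta$ and $\Gamma=8H\|g\|/h$.

By (11), Lemma 4.1 applies with any $(2H/h)$-separated triple in $(0,\phi/2]$. Cases (i) and (ii) would give a long successor by (8). Hence Case (iii) occurs, and $a_1,a_2\le h/\Gamma$.

Let $T_3\ge2a_2\psi(1)$ be any finite number, and let $a_3$ be the answer to $T_1,T_2,T_3$. The modification in Case (iii) with $\eta=a_2\psi(1)/T_3$ produces exactly these three reports. The corresponding successor with index $k+3$ and radius $r$ is not long, so (8) gives $a_3\Gamma/2<H$. Consequently,

$$a_1,a_2,a_3\le\frac h{4\|g\|}\qquad\text{for every such }T_3.\tag{12}$$

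We now discard these modifications and keep only $T_1,T_2,a_1,a_2$ and (12).

**Step 2: the same reports from a small perturbation.** Let $\xi_3=\phi$. The report $T_3$ and angles $\xi_1,\xi_2\in(0,\phi]$ are chosen below. For $i=1,2,3$, put

$$Y_i=\frac{a_{i-1}\|g\|\Psi(\xi_i)}{T_i},\qquad b_i=\frac{a_{i-1}\|g\|\sin\xi_i}2.$$

Starting from $\hat z_0=z_0$, $w_0=0$ and $E_0=0$, define

$$\begin{aligned}\hat z_i&=\hat z_{i-1}-a_{i-1}(g+w_{i-1}),\\ w_i&=w_{i-1}+\frac{a_{i-1}\|g+w_{i-1}\|\Psi(\xi_i)}{T_i}\,u_{g+w_{i-1}}(\xi_i),\\ A_i(x)&=\langle w_i,x-\hat z_i\rangle+b_iY_i,\qquad E_i=E_{i-1}\vee_{b_iY_i/2}A_i.\end{aligned}$$

Note that $\hat z_1=z_1$. Let $\hat z_4=\hat z_3-a_3(g+w_3)$ and $E=E_3$. We require

$$Y_i<\min\{\varepsilon/2,\ \|g\|\sin\phi\},\qquad Y_i/\omega(b_i)\le\varepsilon/24.\tag{13}$$

For $i=3$, this holds when $T_3$ is large. Fix such a $T_3$, which also fixes $a_3$. For $i=1,2$, we have $\omega(b_i)\ge\min\{1,a_{i-1}\|g\|/2\}\,\omega(\sin\xi_i)$. Hence (V) provides angles $\xi_i$ that satisfy (13) and make $Y_i$ arbitrarily small.

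We claim that, if we choose $\xi_2$ and then $\xi_1$ with $Y_2$ and $Y_1$ sufficiently small, the following hold for $i=1,2,3$:

$$\|w_i\|+\sup\|\nabla E_{i-1}\|\le2Y_i,\tag{14}$$

$$E_i=E_{i-1}\ \text{ near }P\cup\{\hat z_1,\dots,\hat z_{i-1}\},\qquad E_i=A_i\ \text{ near }\hat z_i.\tag{15}$$

To see this, fix $i$ and $\xi_i$, and let $Y_j\to0$ for all $j<i$. (For $i=1$, no limit is needed.) Then $w_j\to0$ for $j<i$. By the properties of the smoothed maximum, $\sup\|\nabla E_{i-1}\|\to0$ and $E_{i-1}\to0$ locally uniformly. Moreover,

$$w_i\to Y_iu(\xi_i),\qquad\hat z_j\to\bar z_j:=z_0-(a_0+\dots+a_{j-1})g\quad(j\le i).$$

This proves (14). By (11),

$$\langle u(\xi),p-\bar z_i\rangle\le-a_{i-1}\|g\|\sin\xi,\qquad p\in P\cup\{\bar z_1,\dots,\bar z_{i-1}\},\ \xi\in[0,\phi].\tag{16}$$

Thus, in the limit, $A_i-E_{i-1}$ is at most $-b_iY_i$ on this compact set and equals $b_iY_i$ at $\bar z_i$. The smoothing parameter is only $b_iY_i/2$, so (15) follows.

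By (12)–(14), each of the three steps from $\hat z_1$ to $\hat z_4$ has length at most $h/2$. These points therefore lie in $B(z_1,2h)$, which is disjoint from $B(0,r)$. By (15), $F+E$ is a modification with gradient $g+w_i$ near $\hat z_i$ for $i=1,2,3$. By (7), its next three quotients are $T_1,T_2,T_3$. Hence $x^{k+i}=\hat z_i$ for $i\le4$.

**Step 3: the successor is flat.** Consider again the limit $Y_1,Y_2\to0$. The new gradient tends to $g+Y_3u(\phi)$. Since $Y_3<\|g\|\sin\phi$, its direction is that of $g$ rotated counterclockwise through some angle $\zeta\in(0,\phi)$. The new normal therefore tends to $u(\zeta)$. Inequality (16) with $i=3$ and $\xi=\zeta$ gives the strict inequality in Definition 4.1. Also,

$$A_3(\hat z_4)-A_3(\hat z_3)\to a_3Y_3(\|g\|\sin\phi-Y_3)>0,$$

so $E=A_3$ near $\hat z_4$. Both conditions for flatness thus hold once $Y_1$ and $Y_2$ are small enough. We include this requirement in their choice.

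**Step 4: size of the perturbation.** By (13) and (14), $\sup\|\nabla E\|\le2Y_3\le\varepsilon$. Write

$$\nabla E_i=(1-\vartheta)\nabla E_{i-1}+\vartheta w_i,\qquad\vartheta=\chi'\Big(\frac{2(A_i-E_{i-1})}{b_iY_i}\Big).$$

The function $\vartheta$ takes values in $[0,1]$ and, by (14), is $(4/b_i)$-Lipschitz. Since $\min\{1,t/b_i\}\le\omega(t)/\omega(b_i)$, we get $[\vartheta]_\omega\le4/\omega(b_i)$. The identity

$$\begin{aligned}\nabla E_i(x)-\nabla E_i(x')={}&(1-\vartheta(x))\big(\nabla E_{i-1}(x)-\nabla E_{i-1}(x')\big)\\&+\big(\vartheta(x)-\vartheta(x')\big)\big(w_i-\nabla E_{i-1}(x')\big)\end{aligned}$$

now gives $[\nabla E_i]_\omega\le[\nabla E_{i-1}]_\omega+8Y_i/\omega(b_i)$. Summing over $i$ and using (13) yields $[\nabla E]_\omega\le\varepsilon$. ∎

### 4.4 Proofs of the theorems

*Proof of Theorem 4.1.* Let $\mu=2/(\delta\alpha_0)$ and $F_0(x)=\frac\mu2\|x\|^2$. The state $(F_0,0,1)$ is long by (8). We construct states $(F_j,k_j,r_j)$ as follows.

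- From a long state, apply Lemma 4.2.
- From any other state, which is then flat, move to a long successor if one exists. Under (U), one always exists by Lemma 4.3.
- Otherwise, apply Lemma 4.4 with $\varepsilon=2^{-j}$.

Every later function has the same values and gradients as $F_j$ on $B(0,r_j)\cup\{x^0,\dots,x^{k_j}\}$. The construction therefore defines a single sequence $\{x^k\}$, and $\|x^k\|>r_j\ge1$ for $k>k_j$.

Suppose first that infinitely many states are long, as happens under (U). Then $r_j\to\infty$, so $\{F_j\}$ is eventually constant on each bounded set. Its limit $f\ge F_0$ is smooth and convex. The rule applied to $f$ generates $\{x^k\}$, and $\|x^k\|\to\infty$. This is (i).

Otherwise, Lemma 4.4 is used for all $j\ge J$, for some $J$. The differences $E^{(j)}=F_{j+1}-F_j$ then vanish at $0$ and satisfy

$$\sup\|\nabla E^{(j)}\|\le2^{-j},\qquad[\nabla E^{(j)}]_\omega\le2^{-j}.$$

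Hence $F_j$ and $\nabla F_j$ converge locally uniformly to a convex $C^1$ function $f\ge F_0$ and its gradient. Again the rule applied to $f$ generates $\{x^k\}$.

On bounded sets, $\nabla F_J$ is Lipschitz and so has finite $\omega$-seminorm. By the bounds above, $\nabla f$ also has finite $\omega$-seminorm there. Finally, the last estimate in Lemma 4.4 shows that $\{x^k\}$ is a Cauchy sequence. Its limit has norm at least $1$, while $0$ is the only minimizer. This is (ii). ∎

*Proof of Theorem 2.1.* Theorem 3.1 shows that (c) implies (b), and (b) clearly implies (a). Suppose that (c) fails. Since $\psi$ and $1/\psi$ are bounded on each interval $[t,1]$, either (U) holds or (V) holds with $\omega(t)=t^\nu$. For any $\psi$-rule, Theorem 4.1 gives $f\in\mathcal F_\nu$ with $f(x^k)-f_*\ge\mu/2$ for all $k$. If $n>2$, add $\frac12\sum_{i>2}x_i^2$ to $f$ and start the additional coordinates at zero. Thus (a) fails. ∎

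Table 1 applies Theorem 2.1 to quotients from the literature.

| Quotient | $\psi(t)$ | A convergent rule on $\mathcal F_\nu$ exists for |
|---|---|---|
| Long BB, $\beta_k$ | $1/t$ | no $\nu$ |
| $\gamma\beta_k+(1-\gamma)\lambda_k$, fixed $\gamma\in(0,1)$ [DHL19] | $\gamma/t+(1-\gamma)t$ | no $\nu$ |
| $1/L_k$, as in AdGD | $1$ | all $\nu\in[0,1]$ |
| $\lambda_k^aL_k^{a-1}$, $a\in(0,1)$ [OT24] | $t^a$ | exactly $\nu\ge a$ |
| Short BB, $\lambda_k$, as in AdaBB | $t$ | only $\nu=1$ |
| Switching BB, fixed $\gamma\in(0,1)$ [ZGD06] | $t$ if $t^2<\gamma$, else $1/t$ | only $\nu=1$ |

**Table 1.** The function classes for which each quotient is enough on its own.

## 5 Extensions

In this section, we draw two further consequences of the construction.

### 5.1 When $\nabla f$ Is Almost Lipschitz

The local Lipschitz assumption of [ZMY24] cannot be replaced by any weaker modulus of continuity.

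**Corollary 5.1.** *Let $\omega$ be as in Section 4, with $\omega(t)/t\to\infty$ as $t\downarrow0$. One example is $\omega(t)=t\log(e+1/t)$. For any $\alpha_0>0$ and $\theta_0\ge0$, there is a coercive convex $C^1$ function on $\mathbb R^2$, with $[\nabla f]_\omega$ finite on bounded sets, on which AdaBB started at $(1,0)$ converges to a nonoptimal point.*

*Proof.* Condition (V) holds for $\psi(t)=t$. By [ZMY24, Corollary 3.1], AdaBB has bounded iterates on every convex function with locally Lipschitz gradient and a minimizer. This excludes alternative (i) of Theorem 4.1. ∎

### 5.2 When $\nabla f$ Is Globally Lipschitz

For globally Lipschitz gradients, asymptotic convergence needs no measurement at all, since $\alpha_k=1/(k+1)$ suffices. However, AdaBB and rule (5) also keep their iterates in a ball whose radius does not depend on the Lipschitz constant. No rule based on the long quotient has this property.

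**Corollary 5.2.** *Let $\psi$ be unbounded. For every $\psi$-rule there is $\mu>0$ with the following property. For each $D>0$, some smooth convex function on $\mathbb R^2$ has a globally Lipschitz gradient, equals $\frac\mu2\|x\|^2$ near $B(0,1)$, and produces from $x^0=(1,0)$ an iterate of norm greater than $D$.*

*Proof.* Take $F_j$ with $j$ large in the proof of Theorem 4.1. It arises from $F_0$ by finitely many smoothed maxima and additions of walls. Each smoothed maximum changes the function only on a bounded set, because $F\ge F_0$ grows quadratically. Each wall has a bounded Hessian. Hence $F_j$ has a bounded Hessian. ∎

## 6 Concluding Remarks

In this paper, we characterized the secant quotients that can support a convergent gradient method on their own. For locally Lipschitz gradients, they are exactly those that lie, up to constants, between the quotient of AdaBB and that of AdGD. The range narrows as the Hölder exponent decreases, and only the quotient of AdGD remains at $\nu=0$.

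Our construction uses the rule's answers before fixing the gradients, so it applies to deterministic rules. We do not know whether randomized stepsizes can enlarge the admissible range.
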